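# When Information Discrepancy Is Permanent: A Sharp Group-Size Threshold in Strategic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bechavod, Podimata, Wu and Ziani showed that agents who infer a hidden linear scoring rule from non-strategic peers recover only its projection onto the span of their group's features. Strategic moves generally leave that span, so they produce the very evidence the group lacks. We determine whether this evidence eventually removes the discrepancy, and find that the answer depends on the size of the group. With $d$ features, a Gaussian rule and noise level $\sigma$, there is a sharp threshold at $n^\star\approx2.421\,\sigma^2d^2/\beta_1^2$ agents per round, where $\beta_1$ measures the ease of the cheapest hidden modification. Below the threshold, Bayesian agents who pool infinitely many records learn only $O(1)$ dimensions' worth of the rule. Their estimate stays within $O(d^{-1/2})$ of the original projection forever. Above it, for generic costs, we bound the amount learned from both sides in terms of the hidden directions that are cheaper than an explicit critical level. Otherwise identical groups can therefore end with permanently different improvements. A principal can remove almost all of this disparity by releasing its decisions less often.

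## 1 Introduction

Applicants for a loan or a university place rarely see the rule that will score them. They see what happened to people they know, and they adjust their own features accordingly. Bechavod et al. [5] showed how this creates inequality. A group whose features lie in a subspace $\mathcal S$ can infer only the projection of a linear rule onto $\mathcal S$. Groups with different subspaces then invest effort differently and improve by different amounts.

That analysis concerns one generation, whose peers did not act strategically, and there is a natural reason to doubt that its conclusion lasts. When modification costs couple the features, an agent who improves what she understands also changes features that she does not. Her score is evidence about the hidden part of the rule. Her successors respond to it, move in further directions, and create further evidence. One might expect the discrepancy to disappear, with small groups merely taking longer. It would then be a transient effect that needs no intervention.

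We show that this expectation is false. The same learning process works in large groups and stalls almost completely in small ones, however long it runs.

### 1.1 Our Work

**A Dynamic Model.** We start from the knowledge that a group has in [5] and let successive cohorts of $n$ agents learn from all of their predecessors (Sec. 2). The resulting process has a simple spectral description (Sec. 3).

**How Much a Group Ever Learns.** Let $\beta_1\ge\dots\ge\beta_k$ be the eigenvalues of the inverse cost matrix compressed to $\mathcal S^\perp$. Let $G_\infty$ be the expected improvement that peer learning eventually adds to the one-generation outcome. Disclosing the rule would add $\frac1d\sum_i\beta_i$. Our main result is

$$
\frac1d\sum_i(\beta_i-\beta^\star)_+\;\le\;G_\infty\;\le\;\frac{C\beta_1}{d}\Big(1+\#\{i:\beta_i>(1-\varepsilon)\beta^\star\}\Big),
\qquad \beta^\star=\frac{a^\star\sigma d}{\sqrt n}.
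$$

Here $a^\star\approx1.556$ is universal, and $C$ depends only on $\varepsilon$ and the condition number of the costs. The upper bound holds for all costs (Sec. 4.1). The lower bound holds for almost all costs and comes with a convergence rate (Sec. 4.2).

**Disparity From Size Alone.** The two bounds locate a phase transition, including its constant. A group below it closes an $O(1/k)$ fraction of the gap to full transparency. A group far above it closes almost all of the gap. By delaying its decisions, the principal can move any group across the threshold (Sec. 4.3).

### 1.2 Related Work

Our work connects three lines of research. The first is strategic classification [10] with a hidden rule [5, 9]. The peer-learning model of [5] is also used by Efthymiou et al. [8]. Cohen et al. [7] and Avasarala et al. [1] study Bayesian agents, the latter with Gaussian priors like ours. In these works the agents' information is fixed or chosen by the principal. Here their own responses produce it. Bechavod et al. [4] showed that strategic responses can inform the *principal*, and we ask the corresponding question for the agents.

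The second line concerns failures of myopic learning, since our agents collectively run a greedy bandit algorithm. Failure with positive probability goes back to Lai and Robbins [14]; see also [12]. Slivkins et al. [18] characterize it for finite reward structures. Banihashem et al. [2] show that it survives when agents make several decisions each, and Singhvi et al. [17] exhibit it for a fixed pool of arms in high dimension. These results show that learning can be incomplete. We bound the total amount ever learned, independently of the dimension and the horizon, and identify the batch size at which that bound breaks down.

The third line concerns successes of myopic learning. Greedy algorithms, including batched ones, do well when contexts are diverse [3, 11, 15]. Information discrepancy is precisely the absence of such diversity. Ben Yahmed et al. [6] show that any positive exploration bonus suffices on curved action sets, with a bound that diverges in the greedy limit. Sgroi [16] observed that making agents act simultaneously can mitigate herding.

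We use several known ideas. A negative expected logarithm is the classical stability criterion for random linear recursions [13]. Capped spectral potentials appear in [6]. The potential in Appendix B.2 is a truncated form of the controllability determinant, whose invariance under feedback is classical (cf. [19]).

## 2 Model and Preliminaries

Groups learn separately, so we describe one. Its unmodified features lie in a subspace $\mathcal S\subset\mathbb R^d$ of codimension $k\ge1$, with orthogonal projection $\Pi$. Moving from $x$ to $x'$ costs $\frac12(x'-x)^\top A(x'-x)$, where $A$ is positive definite with condition number at most $\kappa$.

True quality is $\langle w,x\rangle$, where $w\sim\mathcal N(0,I/d)$, so that $\|w\|\approx1$. The principal deploys the accurate rule $w$ without revealing it. From its historical records the group knows $\Pi w$ [5, Lemma 3.1]. An agent with estimate $\tilde w$ maximizes estimated score minus cost, and so moves by $A^{-1}\tilde w$ [5, Lemma 3.2].

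**Protocol 1 (Repeated Peer Learning).** In each round $t=0,1,2,\dots$:

1. A cohort of $n$ agents arrives, with features $x\in\mathcal S$ drawn independently of everything else.
2. Each agent computes $w_t=\mathbb E[w\mid\mathcal F_t]$, where $\mathcal F_t$ is generated by $\Pi w$ and all earlier records.
3. Each agent moves to $\hat x=x+A^{-1}w_t$.
4. The group records each $\hat x$ together with $y=\langle w,\hat x\rangle+\mathcal N(0,\sigma^2)$. The noise terms are independent and $\sigma>0$.

Thus $w_0=\Pi w$, and round $0$ is the interaction studied in [5]. Later estimates are ridge regressions: $w_t$ minimizes $\sum(y-\langle u,\hat x\rangle)^2+\sigma^2d\|u\|^2$ subject to $\Pi u=\Pi w$.

**Definition 2.1 (Gain).** The *improvement* in round $t$ is $\mathcal I_t=\langle w,A^{-1}w_t\rangle$. The *gain* from peer learning is $G_t=\mathbb E[\mathcal I_t-\mathcal I_0]$, and $G_\infty=\lim_tG_t$.

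**Definition 2.2 (Hidden Directions).** Let the columns of $Q$ be an orthonormal basis of $\mathcal S^\perp$, and let $B=Q^\top A^{-1}Q$. Choose $Q$ so that $B=\operatorname{diag}(\beta_1,\dots,\beta_k)$ with $\beta_1\ge\dots\ge\beta_k$. The columns $u_1,\dots,u_k$ of $Q$ are the *hidden directions*.

A larger $\beta_i$ means that $u_i$ is cheaper to modify. Disclosing $w$ would give the gain

$$G_{\rm full}=\mathbb E\langle w,A^{-1}(w-\Pi w)\rangle=\frac1d\sum_i\beta_i.$$

Throughout, $\xi$ denotes a standard normal variable.

## 3 Computing the Dynamics

This section reduces Protocol 1 to a Markov chain and identifies the critical constant. The proofs are in Appendix A.

### 3.1 Closed Form of the Group's Estimates

Define

$$m_t=\sqrt{d/\beta_1}\;B^{-1/2}Q^\top A^{-1}w_t,\qquad \nu=\frac{n\beta_1^2}{\sigma^2d^2},\qquad V_0=\beta_1B^{-1}.$$

The vector $m_t$ is the hidden part of the agents' move, rescaled. Note that $I\preceq V_0\preceq\kappa I$.

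**Lemma 3.1.** *Write $P_t=V_t^{-1}$, $q_t=m_t^\top P_tm_t$ and $\rho_t=1+\nu q_t$. The process satisfies*

$$V_{t+1}=V_t+\nu m_tm_t^\top,\qquad m_{t+1}=(I+\eta_tP_{t+1})m_t,\qquad \eta_t\mid\mathcal F_t\sim\mathcal N(0,\nu\rho_t).\tag{1}$$

*Moreover, $\rho_t=\det V_{t+1}/\det V_t$, and*

$$G_t=\mathbb E\big[(w_t-w_0)^\top A^{-1}(w_t-w_0)\big]=\frac{\beta_1}{d}\,\mathbb E[\operatorname{tr}P_0-\operatorname{tr}P_t].\tag{2}$$

In particular, $G_t$ is nondecreasing and $G_\infty$ exists.

### 3.2 The Spectrum of the Group's Information

For a state $(V,m)$, let $\lambda_i$ be the eigenvalues of $V$, with orthonormal eigenvectors $e_i$. Call $\mu_i=\langle m,e_i\rangle^2$ the *mass* at $\lambda_i$. Each round of (1) has two steps. The *information step* updates $V$. The *revision step* updates $m$, multiplying each mass by $(1+\eta_t/\lambda_i)^2$. We run the information step continuously.

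**Lemma 3.2.** *Let $V(s)=V+s\,mm^\top$ for $s\ge0$. The smallest $V(s)$-invariant subspace containing $m$ does not depend on $s$. On its orthogonal complement, $V(s)$ is constant and all masses vanish. On the subspace itself, the eigenvalues are simple, the masses are positive, and*

$$\dot\lambda_i=\mu_i,\qquad \dot\mu_i=2\mu_i\sum_{j\ne i}\frac{\mu_j}{\lambda_i-\lambda_j}.\tag{3}$$

### 3.3 The Critical Constant

Suppose that $\rho_t\approx1$ and that the group barely moves along some hidden direction $u_i$. Each revision then multiplies this small movement by roughly $1+a\xi$, where $a=\sqrt n\,\beta_i/(\sigma d)$. Whether the movement grows or dies out depends on the sign of

$$g(a)=\mathbb E\log|1+a\xi|.$$

**Lemma 3.3.** *The function $g$ has a unique positive zero $a^\star$ and is negative on $(0,a^\star)$. There is $c_0>0$ such that $g(a)\ge c_0(1-a^\star/a)$ for $a\ge a^\star$. The function $g(a)-\log a$ is nonincreasing.*

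Numerically, $a^\star\approx1.556$. We define

$$\lambda^\star=\frac{\sqrt\nu}{a^\star},\qquad \beta^\star=\frac{\beta_1}{\lambda^\star}=\frac{a^\star\sigma d}{\sqrt n},\qquad n^\star=\Big(\frac{a^\star\sigma d}{\beta_1}\Big)^2.$$

Some hidden direction has $\beta_i>\beta^\star$ exactly when $n>n^\star$.

## 4 Long-Run Analysis

The calculation in Sec. 3.3 treats one direction in isolation. In the actual process, (3) couples all $k$ directions, and the coupling is singular when eigenvalues are close. Learning one direction could plausibly set off a cascade through the others. We show that the isolated calculation nevertheless gives the exact threshold. The proofs are in Appendix B.

### 4.1 Permanent Discrepancy

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ and $\kappa\ge1$ there is a constant $C=C(\varepsilon,\kappa)$ such that, for all $d,\mathcal S,\sigma,n$ and all $A$ with condition number at most $\kappa$,*

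$$G_\infty\le\frac{C\beta_1}{d}\Big(1+\#\{i:\beta_i>(1-\varepsilon)\beta^\star\}\Big).$$

Fully learning one hidden direction is worth $\beta_i/d$, which lies between $\beta_1/(\kappa d)$ and $\beta_1/d$. So each sufficiently cheap direction buys only a bounded number of directions' worth of learning. If there are no such directions, the total is bounded.

**Corollary 4.2.** *If $n\le(1-\varepsilon)n^\star$, then for a constant $C'=C'(\varepsilon,\kappa)$,*

$$\frac{G_\infty}{G_{\rm full}}\le\frac{C'}k\qquad\text{and}\qquad\mathbb E\,\sup_{t\ge0}\|w_t-\Pi w\|^2\le\frac{C'}d.$$

For comparison, $\mathbb E\|w-\Pi w\|^2=k/d$. The projection formula of [5], derived for one generation, therefore describes every later generation as well.

**Remark 4.3.** A coordinated group could learn the rule to constant relative accuracy from $O(\sigma^2dk+k)$ records in total, by making unit moves along each $u_i$. When $k$ is proportional to $d$ and $\sigma,\beta_1$ are constants, self-interested agents need that many records in a *single cohort*. No number of smaller cohorts can substitute.

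### 4.2 Learning Above the Threshold

Some condition on costs is needed for learning. If the cost is decomposable in the sense of [5, Sec. 4.4], then $m_0=0$ and no agent ever leaves $\mathcal S$.

**Definition 4.4.** The *separation* of the cost matrix is

$$\mathrm{sep}=\frac1{\beta_1}\min\Big\{\beta_1,\ \min_{i<k}(\beta_i-\beta_{i+1}),\ \min_i\|\Pi A^{-1}u_i\|\Big\}.$$

The cost is *generic* if $\mathrm{sep}>0$.

When $\mathcal S\ne\{0\}$, Lebesgue-almost every cost matrix is generic.

**Theorem 4.5.** *Suppose that the cost is generic and $n>n^\star$. For a universal constant $C$ and all $T\ge1$,*

$$G_T\ge\frac1d\sum_i(\beta_i-\beta^\star)_+-\frac{C\beta_1k}{d}\sqrt{\frac{k\Lambda}{T}},\qquad \Lambda=\log\frac{2\kappa kTn}{\mathrm{sep}\cdot n^\star}.$$

*In particular, $G_\infty\ge\frac1d\sum_i(\beta_i-\beta^\star)_+$.*

Up to the logarithm, $O(k)$ rounds make the error a small fraction of $G_{\rm full}$. Each round adds at most $\beta_1/d$ to the gain, so $\Omega(k)$ rounds are also necessary to obtain a constant fraction of $G_{\rm full}$.

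### 4.3 Disparity Across Groups

Together, the two theorems give a phase transition.

**Corollary 4.6.** *Fix $\sigma$ and let $d\to\infty$ with $k/d\to\phi>0$ and $n/d^2\to\bar n\in(0,\infty)$. Suppose that the costs are generic, with eigenvalues in a fixed compact subset of $(0,\infty)$. Suppose also that the empirical distribution of the $\beta_i$ converges to a law whose support has maximum $\bar\beta$. Then*

$$G_\infty\to0\ \text{ if }\ \bar n<(a^\star\sigma/\bar\beta)^2,\qquad\quad \liminf G_\infty>0\ \text{ if }\ \bar n>(a^\star\sigma/\bar\beta)^2.$$

**Example 4.7.** Let $\sigma=1$ and $k=d/2$. Two groups have the same subspace and the same generic cost matrix, with $\|A-I\|=o(1)$. Both start with expected improvement $\frac12+o(1)$, and disclosure would give both $1+o(1)$.

Let their cohort sizes be $2d^2$ and $10d^2$. The smaller group stays at $\frac12+o(1)$ forever. The larger group reaches at least $1-a^\star/(2\sqrt{10})-o(1)$, which exceeds $\frac34$ for large $d$.

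The principal has a remedy. If it withholds scores and releases them once every $j$ rounds, then $j$ cohorts act as one.

**Corollary 4.8.** *For generic costs, releasing scores every $j$ rounds gives $G_\infty\ge(1-\varepsilon)G_{\rm full}$ whenever $jn\ge\kappa^2n^\star/\varepsilon^2$. If instead $jn\le(1-\varepsilon)n^\star$, then $G_\infty\le C'G_{\rm full}/k$.*

One release schedule can serve all groups. It requires no explanations, subsidies or group-specific rules.

## 5 Conclusion

Whether information discrepancy corrects itself depends on how many peers act on the same information before new scores arrive. Below an explicit threshold, unlimited data leave the discrepancy essentially intact. Well above it, peer learning nearly replaces transparency.

The model has limitations. As in [5], rules are linear, agents best-respond exactly, members of a group share a cost matrix, and $\Pi w$ is known exactly. Relaxing the last three assumptions introduces incidental exploration, and we do not claim permanence in those settings. Our guarantees are averages over the agents' prior, and we have not optimized the constant in Theorem 4.1. The exact gain above the threshold remains open, as does the question of whether it jumps at $n^\star$.

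## A Supplementary Material for Section 3

**Proof of Lemma 3.1.** Put

$$\theta=\sqrt{d/\beta_1}\,B^{-1/2}Q^\top A^{-1}w=m_0+\sqrt{d/\beta_1}\,B^{1/2}Q^\top w.$$

Then $m_t=\mathbb E[\theta\mid\mathcal F_t]$, and given $\Pi w$ we have $\theta\sim\mathcal N(m_0,P_0)$. Since $Q^\top x=0$, every agent in round $t$ has

$$\langle w,\hat x\rangle=\langle\Pi w,\hat x\rangle+\frac{\beta_1}{d}\langle\theta-m_0,m_t\rangle.$$

After subtracting known terms and averaging, the cohort's records are equivalent to one observation $\bar y=\langle\theta,m_t\rangle+\mathcal N(0,1/\nu)$. Gaussian conditioning gives (1) with $\eta_t=\nu(\bar y-\|m_t\|^2)$, whose conditional variance is $\nu^2(q_t+1/\nu)=\nu\rho_t$. The formula for $\rho_t$ is the matrix determinant lemma.

Both $w-w_t$ and $w_0$ are orthogonal in $L^2$ to $A^{-1}(w_t-w_0)$. This gives the first equality in (2). Since $w_t-w_0\in\mathcal S^\perp$, the quadratic form there equals $(\beta_1/d)\|m_t-m_0\|^2$. The law of total variance gives the second equality. ∎

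**Proof of Lemma 3.2.** A subspace containing $m$ is invariant under $V$ if and only if it is invariant under $V(s)$. On the smallest such subspace, $m$ is a cyclic vector. So the eigenvalues there are simple and the masses are positive. First-order perturbation theory gives $\dot\lambda_i=\mu_i$ and

$$\dot e_i=\sum_{j\ne i}\frac{\langle m,e_i\rangle\langle m,e_j\rangle}{\lambda_i-\lambda_j}\,e_j,$$

and (3) follows. ∎

**Proof of Lemma 3.3.** Let $u=1/a$ and $f(u)=\mathbb E\log|u+\xi|$, so that $g(a)=f(u)-\log u$. Differentiating the Gaussian density gives

$$f'(u)=\mathbb E[\xi\log|u+\xi|],\qquad f''(u)=\mathbb E[(\xi^2-1)\log|u+\xi|].$$

Gaussian integration by parts, applied to $(u+\xi)\log|u+\xi|$, shows that $f''+uf'=1$. Since $f'(0)=0$,

$$f'(u)=e^{-u^2/2}\int_0^ue^{v^2/2}dv\ge0.$$

This proves the last claim.

Next, $\frac{d}{du}g(1/u)=e^{-u^2/2}D(u)$, where $D(u)=\int_0^ue^{v^2/2}dv-e^{u^2/2}/u$. Because $D'(u)=e^{u^2/2}/u^2$, the function $D$ increases strictly from $-\infty$ to $+\infty$. Hence $g(1/u)$ first decreases from $+\infty$ and then increases to its limit $0$. It therefore has one zero $u^\star$, is negative beyond that zero, and $D(u^\star)<0$. On $(0,u^\star]$ its derivative is at most $e^{-(u^\star)^2/2}D(u^\star)<0$. This gives the stated lower bound, with $a^\star=1/u^\star$. ∎

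The numerical value of $a^\star$ follows from the expansion $f(u)=\mathbb E\log|\xi|+u^2/2-u^4/12+u^6/90-\cdots$, where $\mathbb E\log|\xi|\approx-0.63518$.

## B Supplementary Material for Section 4

### B.1 Omitted Proofs from Subsection 4.1

The proof has two parts. From any state, the chain makes $q_t$ small with constant probability, while learning a bounded amount in expectation (Lemma B.1). From a state with small $q_t$, with probability at least $\frac12$, it either learns almost nothing more or spends a fixed amount of a budget supplied by the cheap directions (Lemma B.4).

Let $N=\#\{i:\beta_i>(1-\varepsilon)\beta^\star\}$. This is the number of eigenvalues of $V_0$ below $\lambda^\star/(1-\varepsilon)$. By (2), we must show that

$$\sup_t\mathbb E[\operatorname{tr}P_0-\operatorname{tr}P_t]\le C(1+N).$$

If $\lambda^\star>\kappa$, then $N=k\ge\operatorname{tr}P_0$ and we are done. So assume $\lambda^\star\le\kappa$, which gives $\nu\le(a^\star\kappa)^2$. Unless stated otherwise, constants below depend only on $\varepsilon$ and $\kappa$. Set

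$$X=2\kappa,\qquad\gamma=\varepsilon/18,\qquad\ell_0=\max\{(1+\varepsilon/2)\lambda^\star,\tfrac12\},\qquad\bar\ell=\ell_0+3\gamma<X.$$

We measure the learning and the budget by

$$W(V)=\sum_i\min(\lambda_i,X),\qquad U(V)=\sum_i(\bar\ell-\lambda_i)_+.$$

The ordered eigenvalues of $V_t$ are nondecreasing in $t$. So $W$ never decreases and $U$ never increases. We need four further facts.

**(a)** $\operatorname{tr}P_0-\operatorname{tr}P_t\le W(V_t)-W(V_0)$. Indeed, for $1\le\lambda\le\kappa$ and $\lambda'\ge\lambda$, we have $1/\lambda-1/\lambda'\le\min(\lambda'-\lambda,1)\le\min(\lambda',X)-\lambda$.

**(b)** Over any interval of time, the increase in $W$ is at most $X^2$ times the decrease in $\operatorname{tr}P$. This holds because $\lambda^{-2}\ge X^{-2}$ for $\lambda\le X$.

**(c)** One round increases $W$ by at most $X$, by rank-one interlacing.

**(d)** $U(V_0)\le XN$. Indeed, if some eigenvalue of $V_0$ is below $\bar\ell$, then $\bar\ell>1$. In that case $\ell_0=(1+\varepsilon/2)\lambda^\star$ and $\lambda^\star>1/3$, so $\bar\ell\le(1+\varepsilon)\lambda^\star\le\lambda^\star/(1-\varepsilon)$.

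In Lemmas B.1 and B.4, the chain (1) starts from an *arbitrary* state with $V_0\succeq I$.

**Lemma B.1.** *Let $\delta\in(0,1)$ and $L=1+\lceil2/(\nu\delta)\rceil$. There are $C_1,c_1>0$, depending only on $\delta$ and $\kappa$, such that*

$$\mathbb E[\operatorname{tr}P_0-\operatorname{tr}P_L]\le C_1,\qquad\Pr(q_L\le\delta)\ge c_1.$$

**Proof.** If $m_0=0$, the chain is constant. Otherwise $m_t\ne0$ for all $t$, almost surely. Note that $\nu L\le2\nu+2/\delta$ is bounded.

The Sherman–Morrison formula gives $P_{t+1}m_t=P_tm_t/\rho_t$. Using also $P_{t+1}^3\preceq P_{t+1}^2$, we obtain

$$q_{t+1}\le\frac{q_t}{\rho_t}+(2\eta_t+\eta_t^2)\frac{\|P_tm_t\|^2}{\rho_t^2}.\tag{4}$$

Since $\|P_tm_t\|^2\le q_t$, it follows that $\mathbb E[q_{t+1}\mid\mathcal F_t]\le(1+\nu)q_t/\rho_t\le(1+\nu)/\nu$. Thus $\mathbb E\rho_t\le2+\nu$ for all $t\ge1$.

*The amount learned.* Let $h(P,m)=m^\top P^2m/m^\top Pm\in[0,1]$. Then

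$$\operatorname{tr}P_t-\operatorname{tr}P_{t+1}=\frac{\nu\|P_tm_t\|^2}{\rho_t}=h(P_t,m_t)-h(P_{t+1},m_t).\tag{5}$$

We bound how much the revision step can raise $h$. In the state $(V_{t+1},m_t)$, let $Y$ equal $1/\lambda_i$ with probability proportional to $\mu_i/\lambda_i$. When $\eta_t=\eta$,

$$h(P_{t+1},m_{t+1})-h(P_{t+1},m_t)=\frac{2\eta\operatorname{Var}Y+\eta^2\operatorname{Cov}(Y,Y^2)}{Z},\qquad Z=\mathbb E_Y(1+\eta Y)^2.$$

The variance and covariance lie in $[0,\frac14]$. For $|\eta|\le\frac12$ we have $Z\ge\frac14$ and $|1/Z-1|\le10|\eta|$. So the difference is at most $2\eta\operatorname{Var}Y+6\eta^2$. For $|\eta|>\frac12$ this expression exceeds $1$, so it is again an upper bound.

The expected increase of $h$ in a round $t\ge1$ is therefore at most $6\nu(2+\nu)$. Sum (5), bounding the term $t=0$ by $1$. This gives

$$\mathbb E[\operatorname{tr}P_0-\operatorname{tr}P_L]\le2+6\nu(2+\nu)L.$$

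*The probability.* Define a second law $\widetilde\Pr$ for the first $L$ rounds. Keep the law of $\eta_0$, and for $t\ge1$ draw $\eta_t\sim\mathcal N(-\zeta_t,\zeta_t)$ with $\zeta_t=\min(\nu\rho_t,1)$. Under this law, $2\eta_t+\eta_t^2$ has conditional mean $\zeta_t^2-\zeta_t\le0$.

By (4) and Jensen's inequality, $b_t=\nu\widetilde{\mathbb E}q_t$ satisfies $b_1\le1+\nu$ and $b_{t+1}\le b_t/(1+b_t)$ for $t\ge1$. Hence $b_L\le1/(L-1)$, and Markov's inequality gives $\widetilde\Pr(q_L\le\delta)\ge\frac12$.

For $v>0$ and $\zeta=\min(v,1)$,

$$\mathrm{KL}\big(\mathcal N(-\zeta,\zeta)\,\|\,\mathcal N(0,v)\big)=\frac12\Big(\frac{\zeta+\zeta^2}{v}-1+\log\frac v\zeta\Big)\le\frac v2.$$

By the chain rule, $\mathrm{KL}(\widetilde\Pr\|\Pr)\le\nu(2+\nu)L/2$. For every event $E$, data processing gives

$$\mathrm{KL}(\widetilde\Pr\|\Pr)\ge\widetilde\Pr(E)\log\frac1{\Pr(E)}-\log2.$$

Therefore $\Pr(q_L\le\delta)\ge\frac14e^{-\nu(2+\nu)L}$. ∎

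The next lemma controls the singular coupling in (3). It shows that mass travels up the spectrum at a speed bounded by the rate of learning, whatever the eigenvalue gaps. For $x\le X$, define

$$H_x(V,m,\ell)=\sum_{i:\lambda_i\le x}\mu_i(\lambda_i-\ell)_+.$$

**Lemma B.2.** *Along $V(s)=V+s\,mm^\top$, let*

$$\ell(s)=\ell+2\big(W(V(s))-W(V)\big),\qquad R(s)=\prod_i\frac{\max(\lambda_i(s),X)}{\max(\lambda_i(0),X)}\ge1.$$

*Then $H_x(V(s),m,\ell(s))\le R(s)^{-2}H_x(V,m,\ell)$.*

**Proof.** Restrict to the subspace of Lemma 3.2. Write $f_i=(\lambda_i-\ell(s))_+\mathbf 1\{\lambda_i\le x\}$ and $H=\sum_i\mu_if_i$. Each eigenvalue increases strictly, so it crosses $x$ at most once. At a crossing, $H$ can only jump down. Between crossings $H$ is locally Lipschitz, and by (3), almost everywhere,

$$\dot H=2\sum_{\lambda_j<\lambda_i}\mu_i\mu_j\frac{f_i-f_j}{\lambda_i-\lambda_j}+\sum_{i:f_i>0}\mu_i(\mu_i-\dot\ell),\qquad\dot\ell=2\sum_{j:\lambda_j\le X}\mu_j.$$

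Group the terms by $i$. If $f_i>0$, each quotient is at most $1$, so these terms total at most

$$\mu_i\Big(2\sum_{j:\lambda_j<\lambda_i}\mu_j+\mu_i-\dot\ell\Big)\le0.$$

If $f_i=0$, each quotient is at most $-f_j/\lambda_i\le0$. Keeping only the indices with $\lambda_i>X$ gives

$$\dot H\le-2H\sum_{i:\lambda_i>X}\frac{\mu_i}{\lambda_i}=-2H\,\frac{d}{ds}\log R.$$

So $R^2H$ is nonincreasing. ∎

The following lemma handles the revision step. It is where $a^\star$ enters the upper bound.

**Lemma B.3.** *For each $a_1\in(0,a^\star)$ there are $p\in(0,\frac12]$, $\omega\in(0,\frac\pi2)$ and $c>0$ with the following property. For all $R\ge1$ and all complex $z$ with $0<|z|\le a_1$ and $|\arg z|\le\omega$,*

$$R^{-p}\,\mathbb E|1+\sqrt R\,z\xi|^p\le1-c|z|^2.$$

**Proof.** Put $\zeta=\sqrt R\,z$, and require $\cos^2\omega\ge5/6$. For $u\ge-1$, Taylor's theorem gives

$$(1+u)^{1/4}\le1+\frac u4-\frac{3u^2}{32}+\frac{7u^3}{128}.$$

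Taking $u=2\xi\operatorname{Re}\zeta+\xi^2|\zeta|^2$ yields

$$\mathbb E|1+\zeta\xi|^{1/2}\le1+\tfrac14|\zeta|^2-\tfrac38(\operatorname{Re}\zeta)^2+O(|\zeta|^4)\le1-\tfrac1{32}|\zeta|^2$$

whenever $|\zeta|\le\zeta_0$, for a universal $\zeta_0>0$. In this range, Jensen's inequality proves the claim for any $p\le\frac12$, with $c=p/16$.

Now let $|\zeta|\ge\zeta_0$. Since $R\ge\max(1,|\zeta|/a_1)^2$, the left side of the claim is at most $\Phi_p(\zeta)^p$, where

$$\Phi_p(\zeta)=\frac{(\mathbb E|1+\zeta\xi|^p)^{1/p}}{\max(1,|\zeta|/a_1)^2}.$$

This function is continuous in $\zeta$ and nondecreasing in $p$. There is $\zeta_1>\zeta_0$ such that $\Phi_p\le\Phi_2\le\frac12$ for $|\zeta|\ge\zeta_1$. For real $\zeta\in[\zeta_0,\zeta_1]$, Lemma 3.3 gives

$$\lim_{p\downarrow0}\log\Phi_p(\zeta)=g(\zeta)-2\log^+(\zeta/a_1)\le g(\min(\zeta,a_1))<0.$$

By compactness and monotonicity in $p$, one value of $p$ keeps $\Phi_p$ below a constant smaller than $1$ on a complex neighborhood of $[\zeta_0,\zeta_1]$. Choose $\omega$ so that this neighborhood contains $\{\zeta_0\le|\zeta|\le\zeta_1,\ |\arg\zeta|\le\omega\}$. For some $c'>0$, the left side of the claim is then at most $1-c'\le1-c'|z|^2/a_1^2$. ∎

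**Lemma B.4.** *There is $\delta\in(0,1)$ with the following property. Suppose that $q_0\le\delta$, and let $\tau$ be the first $t$ with $W(V_t)\ge W(V_0)+\gamma$. With probability at least $\frac12$, either $\tau=\infty$ or $U(V_\tau)\le U(V_0)-\gamma/2$.*

**Proof.** Take $p,\omega,c$ from Lemma B.3 with $a_1=a^\star e^{\gamma/2}/(1+\varepsilon/2)<a^\star$. Fix a constant $0<c_2\le\min(1,c/X^2)$ with $c_2(a^\star\kappa)^2\le1$, so that $c_2\nu\le1$. Choose $\alpha\in(0,1)$ with $\sqrt{\alpha^2+4X^2\alpha}\le\tan\omega$.

Take a grid $\ell_0=x_0<x_1<\dots<x_J=X$ with $x_r/x_{r-1}\le1+\alpha$. Since $\ell_0\ge\frac12$, we can take $J$ to be a constant. Put

$$\ell_t=\ell_0+2(W(V_t)-W(V_0)),\qquad H_{r,t}=H_{x_r}(V_t,m_t,\ell_t).$$

Note that $H_{0,t}=0$.

*One round.* Condition on $\mathcal F_t$, and suppose that $t+1<\tau$. This event is $\mathcal F_t$-measurable. Let $R=R(\nu)$ be the factor in Lemma B.2, and put $H_r^+=H_{x_r}(V_{t+1},m_t,\ell_{t+1})$. That lemma gives

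$$K_r:=(R^2H_r^+)^{p/2}\le H_{r,t}^{p/2}.$$

The ratio $\rho_t/R$ is the factor by which $\prod_i\min(\lambda_i,X)$ grows in this round. All eigenvalues are at least $1$, and $W$ grows by less than $\gamma$. Hence $\tilde\nu:=\nu\rho_t/R$ lies in $[\nu,e^\gamma\nu]$. Write $\eta_t=\sqrt{R\tilde\nu}\,\xi$.

Fix $r\ge1$. If $H_r^+=0$, then $H_{r,t+1}=0$. Otherwise let $Y$ equal $\sqrt{\tilde\nu}/\lambda_i$ with probability proportional to the $i$-th term of $H_r^+$. Define the complex number $z=\mathbb EY+\mathrm i\sqrt{\operatorname{Var}Y}$. The revision step gives

$$H_{r,t+1}=H_r^+\,\mathbb E_Y(1+\sqrt R\,Y\xi)^2=H_r^+\,|1+\sqrt R\,z\xi|^2.$$

Only eigenvalues in $(\ell_0,x_r]$ contribute, and $|z|^2=\mathbb EY^2$. Therefore

$$\nu/X^2\le|z|^2\le\min(a_1^2,5\nu).$$

There are two cases.

- Suppose that $H_{r-1}^+\le\alpha H_r^+$. Then $x_rY/\sqrt{\tilde\nu}$ always lies in $[1,2X]$, and it lies in $[1,1+\alpha]$ with probability at least $1-\alpha$. Hence $\sqrt{\operatorname{Var}Y}/\mathbb EY\le\tan\omega$. By Lemma B.3, the conditional mean of $H_{r,t+1}^{p/2}$ is at most $(1-c_2\nu)K_r$.

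- Otherwise $K_r\le K_{r-1}/\alpha$. By Jensen's inequality, the conditional mean is at most $K_rR^{-p}(1+R|z|^2)^{p/2}\le(1+5\nu)K_r$.

In all cases,

$$\mathbb E[H_{r,t+1}^{p/2}\mid\mathcal F_t]\le(1-c_2\nu)H_{r,t}^{p/2}+\frac{6\nu}{\alpha}H_{r-1,t}^{p/2}.\tag{6}$$

*A supermartingale.* Let $F_t=\sum_{r=1}^J(\alpha c_2/12)^rH_{r,t}^{p/2}$. By (6), the process

$$(1-c_2\nu/2)^{-t}F_t\,\mathbf 1\{t<\tau\}$$

is a nonnegative supermartingale. By Ville's inequality, with probability at least $\frac12$ it never exceeds $2F_0$. We have $H_{r,0}\le X^2q_0\le X^2\delta$ and $2/p\ge1$. So on this event,

$$H_{J,t}\le C_2\,\delta\,(1-c_2\nu/2)^t\qquad\text{for all }t<\tau,\tag{7}$$

where $C_2$ does not depend on $\delta$.

*The budget.* Suppose that (7) holds and $\tau<\infty$. Follow the continuous information steps until the moment at which $W$ has risen by exactly $\gamma$. Up to that moment, the moving level $\ell(s)$ is at most $\ell_0+2\gamma=\bar\ell-\gamma$. During round $t$, almost everywhere,

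$$\frac{d}{ds}(W+U)=\sum_{i:\bar\ell<\lambda_i<X}\mu_i\le\frac{H_X(V(s),m_t,\ell(s))}{\gamma}\le\frac{H_{J,t}}{\gamma},$$

where the last inequality is Lemma B.2.

Each information step lasts time $\nu$. By (7), $W+U$ has therefore risen by at most $2C_2\delta/(c_2\gamma)$. Choose $\delta$ so that this is at most $\gamma/2$. Then $U$ has fallen by at least $\gamma/2$. ∎

**Proof of Theorem 4.1.** Take $\delta$ from Lemma B.4 and $L$ from Lemma B.1. Divide time into epochs as follows. An epoch first runs for $L$ rounds. If $q_t>\delta$ at that point, the epoch ends. Otherwise it continues until $W$ has risen by at least a further $\gamma$, which may never happen.

Call an epoch *successful* if it never ends, or if $U$ falls by at least $\gamma/2$ during it. By the strong Markov property and the two lemmas, each epoch is successful with conditional probability at least $c_1/2$. By (d), at most $1+2XN/\gamma$ epochs are successful. Summing over epochs gives

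$$\mathbb E[\text{number of epochs started}]\le\frac2{c_1}\Big(1+\frac{2XN}{\gamma}\Big).$$

By (b), (c) and Lemma B.1, the conditional expected increase of $W$ in each epoch is at most $X^2C_1+\gamma+X$. The expected total increase of $W$ is therefore at most $C(1+N)$. Fact (a) and (2) finish the proof. ∎

**Proof of Corollary 4.2.** We have $\beta_1=\beta^\star\sqrt{n/n^\star}\le(1-\varepsilon/2)\beta^\star$. Theorem 4.1, applied with $\varepsilon/2$, gives $G_\infty\le C\beta_1/d$. The first claim follows because $G_{\rm full}\ge k\beta_1/(\kappa d)$. For the second, (2) and Doob's inequality give

$$\mathbb E\sup_t\|w_t-w_0\|^2\le4G_\infty/\beta_k\le4C\kappa/d.\qquad∎$$

### B.2 Omitted Proofs from Subsection 4.2

**Proof of Theorem 4.5.** Here $\lambda^\star=\sqrt{n/n^\star}>1$. The eigenvalues $\beta_1/\beta_j$ of $V_0$ are at least $\mathrm{sep}$ apart. The $j$-th coordinate of $m_0$ is a centered Gaussian with standard deviation $\|\Pi A^{-1}u_j\|/\sqrt{\beta_1\beta_j}\ge\mathrm{sep}$.

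So almost surely the initial state has simple eigenvalues and positive masses. Information steps preserve this property by Lemma 3.2, and revision steps preserve it almost surely. Order the eigenvalues as $\lambda_1<\dots<\lambda_k$, and define

$$\chi_j=\Big(1-\frac{\lambda_j}{\lambda^\star}\Big)_+,\qquad\psi_j=\frac12\log\mu_j+\sum_{i<j}\log\frac{\lambda_j-\lambda_i}{\lambda^\star},\qquad\Psi=\sum_j\chi_j\psi_j.$$

Let $M=\sup_t\|m_t\|$. Whenever $\chi_j>0$, we have $\psi_j\le\log^+M$. Since $\mathbb E\log|\xi|>-1$, the initial and final values of $\Psi$ satisfy

$$\mathbb E\Psi_0\ge-k^2\log(e\lambda^\star/\mathrm{sep}),\qquad\Psi_T\le k\log^+M.\tag{8}$$

*Information steps.* By (3),

$$\dot\psi_j=\sum_{i<j}\frac{\mu_j}{\lambda_j-\lambda_i}-\sum_{i>j}\frac{\mu_i}{\lambda_i-\lambda_j}.$$

Hence, almost everywhere,

$$\dot\Psi=\sum_j\dot\chi_j\psi_j-\sum_{i<j}\mu_j\frac{\chi_i-\chi_j}{\lambda_j-\lambda_i}.$$

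Each $\chi_j$ is nonincreasing and lies in $[0,1]$. So the integral of the first sum over all information steps is at least $-k\log^+M$.

In the second sum, each quotient is at most $1/\lambda_j$. Indeed, it equals $1/\lambda^\star$ if $\lambda_j\le\lambda^\star$, and it vanishes if $\lambda_i\ge\lambda^\star$. In the remaining case its numerator is $1-\lambda_i/\lambda^\star\le1-\lambda_i/\lambda_j$. Thus the second sum is at most $k\frac{d}{ds}\log\det V$.

Also $V_T\preceq(1+\nu TM^2)V_0$. The first $T$ information steps therefore lower $\Psi$ by a total of at most

$$k\log^+M+k^2\log(1+\nu TM^2).\tag{9}$$

*Revision steps.* The revision in round $t$ adds the integrable variable $\sum_j\chi_j\log|1+\eta_t/\lambda_j|$ to $\Psi$, where the eigenvalues are those of $V_{t+1}$. Since $\sqrt{\nu\rho_t}\ge a^\star\lambda^\star$, Lemma 3.3 bounds its conditional mean:

$$\sum_j\chi_j\,g\big(\sqrt{\nu\rho_t}/\lambda_j\big)\ge c_0\sum_j\chi_j^2.\tag{10}$$

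*Combining the bounds.* Write $\chi_j(T)$ for the value at $V_T$. From (8)–(10) and the monotonicity of $\chi_j$,

$$c_0T\,\mathbb E\sum_j\chi_j(T)^2\le k^2\log\frac{e\lambda^\star}{\mathrm{sep}}+2k\,\mathbb E\log^+M+k^2\,\mathbb E\log(1+\nu TM^2).$$

The matrix $B^{-1/2}Q^\top A^{-1/2}$ has orthonormal rows. So the vector $\theta$ of Appendix A satisfies $\mathbb E\|\theta\|^2\le k\|A^{-1}\|/\beta_1\le k\kappa$. Doob's inequality gives $\mathbb EM^2\le4k\kappa$. By Jensen's inequality and $\nu=(a^\star)^2n/n^\star$, the right side above is $O(k^2\Lambda)$. Cauchy–Schwarz then yields

$$\mathbb E\sum_j\chi_j(T)\le Ck\sqrt{k\Lambda/T}.$$

Finally, $\lambda_j(T)\ge\lambda_j(0)\ge1$ implies

$$\frac1{\lambda_j(0)}-\frac1{\lambda_j(T)}\ge\Big(\frac1{\lambda_j(0)}-\frac1{\lambda^\star}\Big)_+-\chi_j(T).$$

Sum over $j$, take expectations, and apply (2). ∎

### B.3 Omitted Proofs from Subsection 4.3

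**Proof of Corollary 4.6.** We have $\beta^\star\to b:=a^\star\sigma/\sqrt{\bar n}$.

If $b>\bar\beta$, choose $\varepsilon$ with $(1-\varepsilon)b>\bar\beta$. The count in Theorem 4.1 is then $o(k)$, so $G_\infty\to0$.

If $b<\bar\beta$, then $n>n^\star$ for large $d$. Theorem 4.5 gives $\liminf G_\infty\ge\phi\,\mathbb E(\beta-b)_+>0$, where $\beta$ has the limiting law. ∎

**Proof of Corollary 4.8.** Between releases, the agents' features carry no new information about $w$. So all $jn$ agents use the same estimate, and the process is Protocol 1 with cohort size $jn$.

If $jn\ge\kappa^2n^\star/\varepsilon^2$, its critical level is $\beta_1\sqrt{n^\star/(jn)}\le\varepsilon\beta_k$. Theorem 4.5 then gives $G_\infty\ge\frac1d\sum_i(1-\varepsilon)\beta_i$. The second claim is Corollary 4.2. ∎
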